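# The Exact Noise Threshold for Gradient Descent in Sparse Rank-One Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worker skills in the single-coin Dawid–Skene model can be estimated by a weighted least-squares fit of a rank-one matrix to the label correlations observed on a graph. Ma, Olshevsky, Saligrama and Szepesvári proved that gradient descent solves this nonconvex problem when the correlations are exact. We determine how much noise the method tolerates. Let $\rho$ be the largest alternating product of the data around a circuit of the graph, so that $\rho=1$ for exact data. Gradient descent reaches the global minimum for all weights and all positive starting points if and only if $\rho\le4$. It converges in polynomial time when $\rho$ is bounded below $4$, while minimization is NP-hard when $\rho\le 4+\delta$. For $W$ workers, the corresponding threshold for entrywise relative noise is $(\ln2)/W$, and the constant is sharp.

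**Keywords:** crowdsourcing, weighted rank-one approximation, gradient descent, computational thresholds

## 1 Introduction

A crowdsourcing platform aggregates labels from workers of unequal reliability. The best way to weigh their votes depends on their skills, which must be learned without true labels. In the single-coin version of the model of Dawid and Skene (1979), the correlation between two workers is the product of their skills. Ma et al. (2019) therefore fit a rank-one matrix to the observed correlations by gradient descent on a weighted least-squares loss.

Their Section 5.2 contains two convergence theorems for connected non-bipartite graphs. The first shows, without a rate, that gradient descent converges to the skill vector when there is no noise. The second allows sufficiently small noise and gives a polynomial rate, but for an exponentiated iteration. That iteration minimizes a convex surrogate, and its limit need not minimize the least-squares loss.

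Two difficulties arise for the original method on noisy data. Noise can create spurious local minima. It also breaks the maximum principle that keeps the noiseless iterates bounded, and the loss is not coercive. Our contributions are as follows.

1. We characterize the positive data on which gradient descent succeeds for all weights and all positive starting points. The condition is that a *circuit ratio* $\rho$ is at most $4$ (Theorem 1).
2. For $\rho<4$, we prove that plain gradient descent converges linearly to the global minimizer, with a polynomial iteration bound (Theorem 5). It needs no projection, regularization or warm start.
3. We deduce that relative noise $(\ln2)/W$ per entry is tolerated on every identifiable graph, independently of the weights and the spectral gap (Theorem 6).
4. We show that both thresholds are computationally sharp. Minimization is NP-hard for $\rho\le4+\delta$, and for relative noise $(\ln2+\delta)/W$ (Theorem 7).

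*Outside crowdsourcing, these results locate the distance from rank one at which weighted rank-one approximation of positive data becomes NP-hard. Gradient descent solves the problem up to that distance.*

## 2 Related Work

*Weighted Low-Rank Approximation:* The objective goes back to Gabriel and Zamir (1979). Srebro and Jaakkola (2003) and Rey (2013) study the local minima created by nonuniform weights. Gillis and Glineur (2011) prove NP-hardness in rank one using data with zero entries, for which no bound on relative noise holds. Gillis and Vavasis (2018) reduce MAX-CUT to the $\ell_1$ version.

*Local Methods:* Guarantees under noise are known for incoherent matrices with random sampling or nearly uniform weights (Ge et al., 2016; Li et al., 2016; Kim and Chung, 2022). In those settings they can allow more noise than our bounds, which cover all graphs and weights. On general graphs, Gamarnik and Misra (2016) and Liu and Olshevsky (2020) analyze noiseless alternating minimization. Fattahi and Sojoudi (2020) study the nonnegative $\ell_1$ loss under sparse corruption. Yalcin et al. (2021) and Zhang et al. (2022) study spurious minima of noiseless problems without sign constraints. We know of no earlier exact noise threshold for the weighted least-squares loss on arbitrary graphs.

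*Other Estimators:* Stable rank-one completion is also possible by linear estimation in logarithmic variables (Király and Theran, 2013; Hendrickx et al., 2020), by semidefinite programming (Cosse and Demanet, 2021), and by filtering out adversaries (Ma and Olshevsky, 2020). These methods do not minimize the loss considered here.

*Borrowed Ideas:* The logarithmic variables and the invariant box of Appendix E come from Ma et al. (2019). The potential in Appendix B builds on the conserved difference of squared norms in factorized models (Du et al., 2018). Deriving a linear rate from an error bound follows Luo and Tseng (1993).

**Notation and conventions:** $\|\cdot\|$ is the Euclidean norm and $[W]=\{1,\dots,W\}$. Inequalities, products, logarithms and exponentials of vectors are taken entrywise.

## 3 Formal problem statement

Worker $i\in[W]$ has skill $s_i\in[-1,1]$ and reports the true $\pm1$ label of each assigned task with probability $(1+s_i)/2$. All reports are independent. Let $N_{ij}$ count the tasks shared by distinct workers $i$ and $j$. The *interaction graph* $G=([W],E)$ has an edge $ij$ when $N_{ij}>0$. For such an edge, $C_{ij}$ is the average product of the two workers' labels, and $\mathbb E\,C_{ij}=s_is_j$.

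Throughout, $G$ is connected and non-bipartite, which is the graph condition for identifiability in Ma et al. (2019). Except in the finite-task bound, $N_e$ and $C_e$ are arbitrary positive numbers for $e\in E$. We write $N_{\min}$ and $N_{\max}$ for the extreme edge weights, and $\|N\|_\infty=\max_i\sum_jN_{ij}$. The *relative noise* with respect to $s>0$ is
$$\varepsilon=\max_{ij\in E}\Big|\ln\frac{C_{ij}}{s_is_j}\Big|.$$

**Remark:** Negative skills are covered whenever the observed correlations have the correct signs. Propagation along a spanning tree then finds $\sigma\in\{\pm1\}^W$ with $\operatorname{sgn}C_{ij}=\sigma_i\sigma_j$, as in Ma et al. (2019). The substitution $x_i\mapsto\sigma_ix_i$ replaces $C$ by $|C|$ in the loss below.

## 4 Weighted Least-Squares Estimation

The estimator minimizes
$$L(x)=\frac12\sum_{ij\in E}N_{ij}(x_ix_j-C_{ij})^2 .$$
We minimize over $\mathbb R^W$. This agrees with minimization over $[-1,1]^W$ whenever the minimizer lies in that cube.

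### 4.1 Plug-in Gradient Descent

The plug-in gradient descent (PGD) algorithm of Ma et al. (2019) is
$$x^{t+1}=x^t-\eta\nabla L(x^t),\qquad x^0>0 .$$
Let $B$ be the unsigned incidence matrix, so that $(Bv)_{ij}=v_i+v_j$. For $x=e^z$ and an edge $e=ij$, put
$$p_e=x_ix_j,\qquad \tau_e=p_e/C_e,\qquad D_e=N_ep_eC_e,\qquad \varphi_e=D_e(\tau_e-1).$$
We also write $D$ for $\operatorname{diag}(D_e)$. The function $F(z)=L(e^z)$ satisfies
$$g:=\nabla F=B^\top\varphi,\qquad g_i=x_i\,\partial_iL,\qquad \nabla^2F=B^\top\operatorname{diag}\big(D_e(2\tau_e-1)\big)B. \tag{1}$$

Following a shortest path from $i$ to an odd cycle, and then the cycle, expresses $v_i$ as a combination of at most $W$ entries of $Bv$ with coefficients $\pm1$ or $\pm\frac12$. Hence
$$\|v\|\le W\|Bv\|. \tag{2}$$

### 4.2 The Circuit Ratio

A *circuit* is a nonzero vector $c\in\ker B^\top$ of minimal support, scaled to have coprime integer entries. We use two classical facts.

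- **Structure** (Zaslavsky, 1982; Villarreal, 1995). The support of a circuit is an even cycle, two odd cycles sharing exactly one vertex, or two disjoint odd cycles joined by a path. Its entries are $\pm1$ on the cycles and $\pm2$ on the path, with signs alternating along the associated closed walk. In particular, $\|c\|_1\le2W-4$, and at least two entries equal $+1$.
- **Conformal decomposition** (Rockafellar, 1969). Every $\varphi\in\ker B^\top$ is a sum $\sum_c\lambda_cc$ over circuits, where $\lambda_c>0$ and $c_e\varphi_e>0$ whenever $c_e\neq0$.

**Definition (Circuit ratio and range).** The *circuit ratio* and its *margin* are
$$\rho=\rho(C)=\max_{c\text{ circuit}}\ \prod_eC_e^{c_e},\qquad \beta=\frac2{\sqrt\rho}-1,$$
with $\rho=1$ if there are no circuits. The *range* $\Gamma$ is the largest value of $(C_{e_1}C_{e_2}^{-1}C_{e_3}\cdots)^{\pm1}$ over walks $e_1,e_2,\dots$ in which no vertex occurs twice at positions of the same parity.

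For example, a four-cycle contributes the cross-ratio $C_{12}C_{34}/(C_{23}C_{41})$ and its inverse to $\rho$. We always have $\rho\ge1$, with equality exactly when $C$ has a positive rank-one completion. Alternating products of $s_is_j$ telescope, so for $s\in[\kappa,1]^W$,
$$\rho\le e^{(2W-4)\varepsilon},\qquad \Gamma\le e^{2W\varepsilon}/\kappa^2. \tag{3}$$

## 5 Theoretical Results

We first describe the critical points of $L$, then bound the running time of PGD, and finally prove hardness. The proofs are in the appendix.

### 5.1 Global Optimality

**Theorem 1 (Characterization).** *The following are equivalent.*

1. *$\rho\le4$.*
2. *For all positive weights, every positive critical point of $L$ is a global minimizer.*
3. *For all positive weights and all $x^0>0$, PGD with a small enough step size satisfies $L(x^t)\to\min L$.*

*If $\rho<4$, then $L$ has exactly one positive critical point, denoted $x^\star$. If $\rho>4$, then for some integer weights $L$ has a positive local minimizer that has a positive definite Hessian and is not global.*

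The proof rests on three lemmas, each valid for all positive data. The first shows where the number $4$ comes from, since $\beta>0$ exactly when $\rho<4$.

**Lemma 2.** *At every positive critical point, $\tau_e\in[1/\rho,\rho]$ for all $e$, and $\nabla^2F\succeq\beta\,B^\top DB$.*

From now on, $P\ge10$ denotes any common upper bound for $W$, $N_{\max}/N_{\min}$, $\Gamma$, and all $x_i^0$ and $1/x_i^0$.

**Lemma 3.** *If $0<\eta N_{\min}\le P^{-72}$, then the PGD iterates stay in*
$$\mathcal K=\{x:\ \|x\|\le P^{33},\ \min_ix_i\ge P^{-34}\},$$
*and $L(x^{t+1})\le L(x^t)-\frac\eta2\|\nabla L(x^t)\|^2$.*

**Lemma 4.** *The minimum of $L$ over $\mathbb R^W$ is attained at a positive critical point. Every positive critical point satisfies $x_i^2\in[1/\Gamma,\Gamma]$ and $|\ln(x_i/s_i)|\le W\varepsilon$ for all $i$.*

### 5.2 Convergence of the PGD Algorithm

**Theorem 5.** *There is an absolute constant $a$ such that, if $\rho<4$ and $0<\eta N_{\min}\le P^{-72}$, then*
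$$\|x^t-x^\star\|^2\le\frac{P^a}{\beta^2}\Big(1-\frac{\eta N_{\min}\beta^2}{P^a}\Big)^t\qquad\text{for all }t\ge0 .$$

The case $\rho=1$ gives the noiseless theorem of Ma et al. (2019), now with a rate. The proof yields $a=363$, so the bound establishes polynomial time but does not predict practical speed. Part 3 of the next theorem gives a much better rate when the noise is a constant factor below the threshold.

Let $\lambda$ be the smallest eigenvalue of the signless Laplacian $B^\top\operatorname{diag}(N_e)B$, and let $\Delta_{ij}=C_{ij}-s_is_j$.

**Theorem 6.** *Let $s,x^0\in[\kappa,K]^W$ with $0<\kappa\le K\le1$, and suppose that $\varepsilon\le(\ln2)/W$.*

1. *Put $P=\max\{10,W,N_{\max}/N_{\min},4/\kappa^2\}$ and $\eta=P^{-72}/N_{\min}$. For $\delta\in(0,1)$, PGD is within distance $\delta$ of the global minimizer $x^\star$ after $P^{O(1)}\ln(2/\delta)$ iterations.*
2. *The minimizer satisfies*
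$$\max_i\Big|\ln\frac{x_i^\star}{s_i}\Big|\le W\varepsilon,\qquad \|x^\star-s\|\le\frac{16K}{\kappa^2}\sqrt{\frac{\sum_eN_e\Delta_e^2}{\lambda}} .$$
3. *There is $c_\kappa>0$, depending only on $\kappa$, such that if $\varepsilon\le c_\kappa/W$ and $0<\eta\le c_\kappa/\|N\|_\infty$, then*
$$L(x^t)-L(x^\star)\le(1-c_\kappa\eta\lambda)^t\big(L(x^0)-L(x^\star)\big).$$

To compare with Ma et al. (2019), fix $\kappa$ and let $\lambda_0\le\lambda/N_{\min}$ be the smallest eigenvalue of the unweighted signless Laplacian. Up to logarithms, their bound for the surrogate is of order $\sqrt W\|N\|_2/(N_{\min}\lambda_0)$ iterations. Part 3 needs order $\|N\|_\infty/\lambda$. This is never larger, and it saves a factor of at least $\sqrt W$ when the weighted degrees are equal. Up to a constant, part 2 replaces the factor $\|N\|_\infty/(N_{\min}\lambda_0)$ in their error bound by its square root.

**Finite-Task Bound:** Suppose that all $|s_i|\ge\kappa$ and $N_{\min}\ge8W^2\kappa^{-4}\ln(W^2/\delta)$. By Hoeffding's inequality, $\max_e|\Delta_e|\le\kappa^2/(2W)$ with probability at least $1-\delta$. On this event all signs are correct and $\varepsilon\le1/(2W-1)<(\ln2)/W$. So Theorem 6 applies to $|C|$ and $|s|$.

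### 5.3 Hardness Above the Threshold

**Theorem 7.** *Fix $\delta>0$. It is NP-hard to approximate $\min L$ within additive error $1/W$. This holds even for rational data with $\varepsilon\le(\ln2+\delta)/W$ relative to $s=(\frac14,\dots,\frac14)$, and integer weights bounded by a polynomial in $W$.*

By (3), these instances have $\rho\le4e^{2\delta}$ and bounded $\Gamma$. Thus, unless $\mathrm P=\mathrm{NP}$, no algorithm improves the constant $4$ in Theorem 5 or the constant $\ln2$ in Theorem 6.

The upper bounds hold in the same bit model. The PGD update is $2$-Lipschitz on $\{\|x\|\le2P^{33}\}$ by (7) below, so $T$ steps can be simulated to accuracy $\delta$ with $O(T+\ln(P/\delta))$ bits of precision.

## 6 Conclusions

The circuit ratio determines exactly when gradient descent solves positive rank-one least squares for all weights, and the same threshold marks the onset of NP-hardness. The threshold is a worst case over weights, and particular weights can tolerate more noise. Sharp thresholds for fixed weights, and a low-degree iteration bound near $\rho=4$, remain open.

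# Appendix

## A Proof of Lemma 2

At a positive critical point $B^\top\varphi=0$. Take a conformal decomposition $\varphi=\sum_c\lambda_cc$. Put $q=\rho^{-1/2}\le1$ and $b_e=\max(\tau_e,1/\tau_e)$.

For each circuit $c$ in the decomposition, $c_e$ has the sign of $\tau_e-1$ on its support. Since $\prod_ep_e^{c_e}=1$,
$$\prod_eb_e^{|c_e|}=\prod_e\tau_e^{c_e}=\prod_eC_e^{-c_e}\le q^{-2}. \tag{4}$$
Every edge with $\tau_e\ne1$ lies in one of these circuits, which proves the first claim.

Let $a=Bv$. By (1),
$$v^\top(\nabla^2F-\beta B^\top DB)v=2\sum_eD_e(\tau_e-q)a_e^2 .$$
Edges with $\tau_e=1$ contribute nonnegative terms. On the other edges, $D_e=\sum_c\lambda_c|c_e|/|\tau_e-1|$. It therefore suffices to prove, for each circuit in the decomposition, that
$$\sum_{e\in\operatorname{supp}c}|c_e|\,\frac{\tau_e-q}{|\tau_e-1|}\,a_e^2\ge0. \tag{5}$$

All edges below belong to $\operatorname{supp}c$. Inequality (5) is immediate unless some edge $f$ has $\tau_f<q$. In that case (4) forces $|c_f|=1$ and
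$$b:=\prod_{e\ne f}b_e^{|c_e|}\le\frac{\tau_f}{q^2}<\frac1q .$$
So every $e\ne f$ has $\tau_e>q$, and
$$R_e:=\frac{|\tau_e-1|}{\tau_e-q}\le\frac{b_e-1}{1-qb_e}\le\frac{b_e-1}{1-qb}.$$
The first bound is an equality if $\tau_e<1$. If $\tau_e>1$, it follows from $b_e-q\ge1-qb_e$.

Since $\sum_{e\neq f}|c_e|(b_e-1)\le b-1$, we get
$$\sum_{e\ne f}|c_e|R_e\le\frac{b-1}{1-qb}\le\frac{\tau_f-q^2}{q(q-\tau_f)}\le\frac{1-\tau_f}{q-\tau_f},$$
where the last step uses $\tau_f<q$. Finally, $c^\top a=0$, so Cauchy–Schwarz gives
$$a_f^2=\Big(\sum_{e\ne f}c_ea_e\Big)^2\le\frac{1-\tau_f}{q-\tau_f}\sum_{e\ne f}\frac{|c_e|a_e^2}{R_e}.$$
This is (5). ∎

## B Proofs of Lemmas 3 and 4

### B.1 The gradient as a flow

The bipartite double cover $\hat G$ has nodes $i^+,i^-$ for $i\in[W]$, and edges $i^+j^-$ and $j^+i^-$ for each $ij\in E$. It is connected because $G$ is connected and non-bipartite.

Fix $x>0$ and give $i^\pm$ the *height* $h(i^\pm)=\pm\ln x_i$. Give the arc $i^+\to j^-$ the *offset* $\ln C_{ij}$ and the *flow* $\varphi_{ij}$, and give the reverse arc the opposite values. The net outflow at $i^\pm$ is then $\pm g_i$.

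The *excess* of an arc $u\to v$ is $h(u)-h(v)$ minus its offset. It equals $\pm\ln\tau_{ij}$ and has the same sign as the flow. Summing along a simple path $Q$ from $u$ to $v$ gives
$$h(u)-h(v)=\operatorname{offset}(Q)+\operatorname{excess}(Q),\qquad|\operatorname{offset}(Q)|\le\ln\Gamma. \tag{6}$$
The bound is the definition of $\Gamma$. A simple path has fewer than $2W$ arcs.

**Lemma 8.** *Let $x>0$.*

*(a) We have $-\sum_ig_i\le2\sqrt{\Gamma W}\,\|\nabla L(x)\|$.*

*(b) Let $\theta\ge0$, and let $S$ be the set of nodes reachable from a given node along arcs of excess at least $-\theta$. If a copy of $e\in E$ joins $S$ to its complement, then $|\ln\tau_e|>\theta$ and $|\varphi_e|\le\|g\|_1$.*

*Proof.* (a) The net flow from the minus side to the plus side is $-\sum_ig_i$. Decompose the flow into cycles and simple paths along arcs of positive flow, each path leading from a node of positive net outflow to one of negative net outflow (Ahuja et al., 1993, Chapter 3).

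Only paths from some $i^-$ to some $j^+$ contribute positively. Such a path has positive excess, so (6) gives $x_ix_j\le\Gamma$. Charge it to an endpoint whose coordinate is at most $\sqrt\Gamma$. The total charge is at most
$$2\sum_{i:\,x_i\le\sqrt\Gamma}|g_i|\le2\sqrt{\Gamma W}\,\|\nabla L(x)\|.$$

(b) Every arc leaving $S$ has excess below $-\theta$, and hence negative flow. These flows sum to the net outflow of $S$, which is at least $-\|g\|_1$. ∎

### B.2 Proof of Lemma 3

Rescale so that $N_{\min}=1$. Then $N_e\in[1,P]$, $C_e\in[1/P,P]$, $|E|\le P^2/2$ and $L(x^0)\le P^7/4$. Put $X=P^{33}$. Fix $x\in\mathcal K$, write $\nabla L=\nabla L(x)$, and let $x'=x-\eta\nabla L$.

**Step 1: one update.** We have
$$\Big|\frac{x_i'}{x_i}-1\Big|\le\eta\sum_jN_{ij}\Big(x_j^2+\frac{C_{ij}x_j}{x_i}\Big)\le\eta P^4X^2\le0.01 .$$
Moreover, $x_i'$ is a convex combination of $x_i$ and the numbers $C_{ij}/x_j$, the latter with coefficients $\eta N_{ij}x_j^2$. Thus $x_i'\ge1/(PX)=P^{-34}$.

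For $\|y\|\le2X$ and $\|v\|=1$,
$$|v^\top\nabla^2L(y)v|=\Big|\sum_{ij\in E}N_{ij}\big[(y_iv_j+y_jv_i)^2+2(y_iy_j-C_{ij})v_iv_j\big]\Big|\le P(3\|y\|^2+P^2)\le P^{69}. \tag{7}$$
Consequently,
$$L(x')\le L(x)-\tfrac\eta2\|\nabla L\|^2. \tag{8}$$
It remains to bound the norm of the iterates.

**Step 2: a potential.** Let $\chi$ equal $0$ below $P^{-3}$, equal $1$ above $P^{-2}$, and interpolate linearly in between. It is $2P^2$-Lipschitz. For $\sigma\in\{-1,0,1\}^W$ define
$$\Pi_\sigma(y)=P^{10}\sum_{ij\in E:\ \sigma_i+\sigma_j\ne0}\chi\big(\min(y_i,y_j)\big),\qquad \Psi_\sigma(y)=\sum_i\sigma_i(y_i^2-1)-\Pi_\sigma(y),$$
and let $\Psi=\max_\sigma\Psi_\sigma$. Using $\sigma=\mathbf 1$ for the lower bound, we get
$$\big|\Psi(y)-\|y\|^2\big|\le P^{12}. \tag{9}$$
We claim that
$$\Psi(x')-\Psi(x)\le2P^{25}X\,\eta\|\nabla L\|^2. \tag{10}$$
Let $\sigma$ attain the maximum at $x'$. Then
$$\Psi(x')-\Psi(x)\le-2\eta\sum_i\sigma_ig_i+\eta^2\|\nabla L\|^2+\Pi_\sigma(x)-\Pi_\sigma(x'). \tag{11}$$

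**Step 3: the case $\|g\|_1>P^{-10}$.** From $\Psi_\sigma(x')\ge\Psi_{\mathbf 1}(x')$ we get
$$\sum_i(1-\sigma_i)x_i'^2\le P^{12}/2+2W\le P^{12}.$$
Hence $x_i\le2P^6$ whenever $\sigma_i\neq1$. With Lemma 8(a), this gives
$$-\sum_i\sigma_ig_i=-\sum_ig_i+\sum_i(1-\sigma_i)g_i\le5P^7\|\nabla L\|.$$
The function $\Pi_\sigma$ is $P^{14}$-Lipschitz. So the right side of (11) is at most $P^{15}\eta\|\nabla L\|+\eta^2\|\nabla L\|^2$. Since $1<P^{10}\|g\|_1\le P^{10}X\|\nabla L\|$, inequality (10) follows.

**Step 4: the case $\|g\|_1\le P^{-10}$.** Call an edge *weak* if $p_e<P^{-7}$ at $x$, and *strong* otherwise. A weak edge has $\varphi_e<0$. It also has an endpoint whose coordinate is below $P^{-3}$ at both $x$ and $x'$, so it contributes no penalty at either point.

A strong edge with $|\ln\tau_e|>1/W$ has $|\varphi_e|\ge P^{-8}/(2W)>\|g\|_1$. Thus no strong edge leaves a set $S$ from Lemma 8(b) with $\theta=1/W$. Apply (6) in both directions: two nodes of $\hat G$ joined by a path of strong edges differ in height by at most $\ln P+2$. At $x'$ they differ by at most $\ln P+2.03\le2\ln P$. In terms of $G$,

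- $x_i'/x_j'\in[P^{-2},P^2]$ if an even walk of strong edges joins $i$ and $j$;
- $x_i'x_j'\in[P^{-2},P^2]$ if an odd walk of strong edges joins them.

The value $\Psi_\sigma(x')$ is a sum over the components $H$ of the graph of strong edges, and $\sigma$ maximizes each summand. There are two kinds of component.

Suppose that $H$ contains a vertex $k$ with $x_k'<P^{-2}$. Vertices reached from $k$ by an even walk have $x_i'<1$, and those reached by an odd walk have $x_i'>1$. So these two classes form a bipartition of $H$. The choice $\sigma_i=\operatorname{sgn}(x_i'-1)$ uniquely maximizes $\sum_{i\in H}\sigma_i(x_i'^2-1)$ and has no penalty. It is therefore the choice made by $\sigma$. In particular, $\sigma_k=-1$.

Otherwise all coordinates in $H$ are at least $P^{-2}$. If $H$ has an edge, they are also at most $P^4$, so $\sum_{i\in H}\sigma_i(x_i'^2-1)\le P^9$. A strong edge with $\sigma_i+\sigma_j\ne0$ would cost $P^{10}$, which is worse than choosing $\sigma=0$ on $H$.

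We conclude that $\sigma_i+\sigma_j=0$ on strong edges and $\sigma_i+\sigma_j\le0$ on weak edges. Hence $\Pi_\sigma(x)=\Pi_\sigma(x')=0$ and
$$\sum_i\sigma_ig_i=\sum_{ij\in E}\varphi_{ij}(\sigma_i+\sigma_j)\ge0 .$$
Now (11) gives (10).

**Step 5: induction.** Clearly $x^0\in\mathcal K$. If $x^0,\dots,x^t\in\mathcal K$, then (8) gives $\sum_{k\le t}\eta\|\nabla L(x^k)\|^2\le P^7/2$. By (9) and (10),
$$\|x^{t+1}\|^2\le P^3+2P^{12}+P^{32}X\le X^2 .$$
Together with Step 1, this shows that $x^{t+1}\in\mathcal K$. ∎

### B.3 Proof of Lemma 4

At a positive critical point, apply Lemma 8(b) with $\theta=0$. No edge has both $\tau_e\ne1$ and $\varphi_e=0$, so $S$ contains every node. There are thus simple paths of nonnegative excess from $i^+$ to $i^-$ and from $i^-$ to $i^+$.

By (6), $x_i^2\in[1/\Gamma,\Gamma]$. The offsets of the two paths are within $2W\varepsilon$ of $2\ln s_i$ and $-2\ln s_i$, respectively. So (6) also gives $|\ln(x_i/s_i)|\le W\varepsilon$. In particular, the positive critical points form a compact set.

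By Lemma 3, PGD started at any $x^0>0$ has a limit point that is positive, is critical, and has loss at most $L(x^0)$. Since $L(|x|)\le L(x)$ and $L$ is continuous, the infimum over $\mathbb R^W$ equals the infimum over positive vectors. It therefore equals the minimum over that compact set. ∎

## C Proof of Theorem 1

Statement 2 implies statement 3 by Lemma 3. The converse holds because critical points are fixed by PGD. We now treat the three ranges of $\rho$.

**The case $\rho<4$.** Fix the weights. The set $\mathcal U=\{y\in\mathbb R^E:\rho(e^y)<4\}$ is open and convex. For data $e^y$ with $y\in\mathcal U$, Lemma 2 shows that every critical point $z$ of $F$ is nondegenerate and satisfies $\|Bz-y\|_\infty\le\ln4$. By (2), the critical points are bounded, locally uniformly in $y$, and so are finite in number.

The implicit function theorem continues each of them uniquely to nearby $y$, and compactness excludes any others. Their number is thus constant on $\mathcal U$. At $y=0$ we have $\rho=1$, and Lemma 2 shows that $z=0$ is the only critical point.

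Hence there is exactly one critical point $z^\star(y)$ for each $y\in\mathcal U$, and it depends smoothly on $y$. It is a global minimizer by Lemma 4.

**The case $\rho=4$.** Let $x$ be a positive critical point, with products $p_e$. For $\theta\in(0,1)$ put
$$C_e(\theta)=C_e^{1-\theta}p_e^\theta,\qquad N_e(\theta)=N_e\,\frac{p_e-C_e}{p_e-C_e(\theta)},$$
with $N_e(\theta)=N_e$ if $p_e=C_e$. These weights are positive and $\varphi$ is unchanged, so $x$ remains critical. The new circuit ratio is $4^{1-\theta}<4$, so $x$ globally minimizes the new loss. As $\theta\to0$, the new loss converges pointwise to $L$. Hence $x$ minimizes $L$.

**The case $\rho>4$.** Take a circuit $c$ with $\prod_eC_e^{c_e}=\rho$, and two edges, labeled $1$ and $2$, with $c_1=c_2=1$. The rows of $B$ indexed by $\operatorname{supp}c\setminus\{2\}$ are independent. Extend them to a basis $T$ of $W$ rows, which cannot contain edge $2$. Then $u=\ln\tau_1$ and $v=(\ln\tau_e)_{e\in T\setminus\{1\}}$ are affine coordinates for $z$. When $v=0$, we have $\tau_1\tau_2=1/\rho$.

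Choose $N_eC_e^2$ to be $1$ on $T\setminus\{1\}$, $\theta(1+\alpha)$ on edge $1$, $\theta$ on edge $2$, and $\theta^2$ elsewhere. Then
$$2F=A(v)+\theta J_\alpha(u,v)+\theta^2R(u,v),$$
where $A(v)=\sum_e(e^{v_e}-1)^2$, $J_\alpha=(1+\alpha)(\tau_1-1)^2+(\tau_2-1)^2$, and $R$ is smooth. Note that
$$J_0(u,0)=(\tau_1+\tau_2-1)^2+1-2/\rho .$$
Because $\rho>4$, this has two nondegenerate minima, at which $\tau_1$ is a root of $\tau^2-\tau+1/\rho$. The derivative $\partial_\alpha J_\alpha=(\tau_1-1)^2$ differs at the two roots. So for a small fixed $\alpha>0$, the function $J_\alpha(\cdot,0)$ has nondegenerate local minima $u_\pm$ with different values.

The equations $\partial_vF=0$ and $\theta^{-1}\partial_uF=0$ extend smoothly to $\theta=0$. There, their Jacobian at $(u_\pm,0)$ is block triangular and invertible. For small $\theta>0$ we obtain critical points $(u_\pm,0)+O(\theta)$. In the order $(v,u)$, the Hessian of $2F$ at these points is
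$$\begin{pmatrix}2I+O(\theta)&O(\theta)\\O(\theta)&\theta\,\partial_u^2J_\alpha(u_\pm,0)+O(\theta^2)\end{pmatrix}\succ0 .$$
The values of $2F$ are $\theta J_\alpha(u_\pm,0)+O(\theta^2)$. They differ, so one of the two minima is not global. These properties survive a small perturbation to rational weights, which can then be scaled to integers. ∎

## D Proof of Theorem 5

Keep the normalization of Appendix B.2. By Lemma 4, $x^\star\in\mathcal K$. We first show that
$$\|x-x^\star\|\le P^{142}\beta^{-1}\|\nabla L(x)\|\qquad\text{for all }x\in\mathcal K. \tag{12}$$
Write $\gamma=\|\nabla L(x)\|$. If $\gamma>\beta P^{-106}$, then (12) follows from $\|x-x^\star\|\le2P^{33}$. Otherwise, we make $x$ an exact critical point for nearby data.

Let $\psi=B(B^\top B)^{-1}g$. Then $B^\top\psi=g$, and (2) gives $\|\psi\|\le W\|g\|\le P^{34}\gamma$. Put $u_e=\psi_e/D_e$. Since $D_e\ge P^{-69}$ on $\mathcal K$,
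$$\|u\|\le P^{103}\gamma\le\beta P^{-3}.$$
Replacing $C$ by $C(1+u)$ replaces $\varphi$ by $\varphi-\psi$, and so makes $x$ critical.

Let $\zeta=\ln(1+u)$, so that $\|\zeta\|\le2\|u\|$. For $\theta\in[0,1]$, the data $Ce^{\theta\zeta}$ have circuit ratio at most $\rho e^{2W\|\zeta\|}\le\rho e^{0.04\beta}$. Their margin is at least $(1+\beta)e^{-0.02\beta}-1\ge\beta/2$. By Appendix C, $z(\theta)=z^\star(\ln C+\theta\zeta)$ is a smooth path from $\ln x^\star$ to $\ln x$.

Differentiating $B^\top\varphi=0$ along this path gives $\nabla^2F\,\dot z=B^\top D\zeta$, with all quantities evaluated at $\theta$. Multiply by $\dot z^\top$ and use Lemma 2 to obtain
$$\|D^{1/2}B\dot z\|\le\frac2\beta\|D^{1/2}\zeta\|.$$
Along the path, the data lie in $[1/(2P),2P]$ and $\tau_e\in[1/4,4]$. So $D_e\in[1/(16P^2),16P^3]$, and the square root of the ratio of these bounds is at most $P^4$. By (2),
$$\|\dot z\|\le2P^5\beta^{-1}\|\zeta\|\le4P^{108}\beta^{-1}\gamma .$$
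Integrating, and using $\|x-x^\star\|\le P^{33}\|\ln x-\ln x^\star\|$, proves (12).

By (7) and (12), $L(x)-L(x^\star)\le\frac12P^{353}\beta^{-2}\|\nabla L(x)\|^2$ on $\mathcal K$. With Lemma 3, this yields
$$L(x^t)-L(x^\star)\le\tfrac14P^7\,(1-\eta\beta^2P^{-353})^t .$$
Inequality (8) with step size $P^{-72}$ gives $\|\nabla L(x)\|^2\le2P^{72}(L(x)-L(x^\star))$ on $\mathcal K$. Substituting into (12) proves the theorem with $a=363$. ∎

## E Proof of Theorem 6

**Part 1.** By (3), $\beta\ge2^{2/W}-1\ge1/W$ and $\Gamma\le4/\kappa^2$. Apply Theorem 5.

**Part 2.** The first bound is Lemma 4. It implies $x^\star\in[\kappa/2,2K]^W$.

Write $\|a\|_N^2=\sum_eN_ea_e^2$ and $v=\ln(x^\star/s)$. Since $L(x^\star)\le L(s)$, the triangle inequality gives $\|(x_i^\star x_j^\star-s_is_j)_{ij}\|_N\le2\|\Delta\|_N$. Both products are at least $\kappa^2/4$, so
$$\sqrt\lambda\,\|v\|\le\|Bv\|_N\le8\kappa^{-2}\|\Delta\|_N .$$
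Finally, $\|x^\star-s\|\le2K\|v\|$.

**Part 3.** The constants implicit in $\asymp$ and $\gtrsim$ depend only on $\kappa$. Put $Z=2/\kappa$ and $r=x/x^\star$. The box $\mathcal B=\{x:r\in[1/Z,Z]^W\}$ contains $x^0$. For small $c_\kappa$, (3) gives $\rho\le1+1/(2Z^2)$.

Let stars denote values at $x^\star$. By Lemma 2, on $\mathcal B$ we have
$$\tau_e+\tau_e^\star-1\ge\frac{1+Z^{-2}}\rho-1\ge\frac1{3Z^2}.$$
Consequently, for $e=ij$,
$$\varphi_e-\varphi_e^\star=N_eC_e^2(\tau_e-\tau_e^\star)(\tau_e+\tau_e^\star-1)=N_em_e(r_ir_j-1),\qquad m_e\asymp1. \tag{13}$$
Since $B^\top\varphi^\star=0$, the update reads
$$r_i'=r_i-\eta\sum_j\frac{N_{ij}m_{ij}r_j}{x_ix_i^\star}\Big(r_i-\frac1{r_j}\Big).$$
For small $c_\kappa$, this is a convex combination of $r_i$ and the numbers $1/r_j$. So $\mathcal B$ is invariant.

Put $u=\ln r$. By (13), $g^\top u\asymp\|Bu\|_N^2$ on $\mathcal B$. Integrating along $\theta\mapsto x^\star e^{\theta u}$ gives $L(x)-L(x^\star)\asymp\|Bu\|_N^2$. Since $\|u\|\le\|Bu\|_N/\sqrt\lambda$, Cauchy–Schwarz gives
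$$\|\nabla L(x)\|^2\asymp\|g\|^2\gtrsim\lambda\|Bu\|_N^2\asymp\lambda\big(L(x)-L(x^\star)\big).$$
On the convex set $\mathcal B$, the absolute row sums of $\nabla^2L$ are $O(\|N\|_\infty)$. So (8) holds for $\eta\le c_\kappa/\|N\|_\infty$, and the claim follows. ∎

## F Proof of Theorem 7

We reduce from unweighted MAX-CUT, which is NP-hard (Garey et al., 1976). Let $H$ have $n$ vertices and $m$ edges, where $n$ may be assumed large. We may also assume $\ln2+\delta<1$. Implicit constants depend only on $\delta$. We first build an instance with $s=\mathbf 1$, and rescale at the end.

**Construction.** Fix a rational $b\in(\ln2,\ln2+\delta)$ and an integer $w>2/(e^{2b}-4)$. Choose an even $k=\Theta(n)$ such that $b/k\le(\ln2+\delta)/W$, where $W=k+3+2n$. Put
$$\gamma=1+b/k,\qquad q=\gamma^{-k},\qquad M=n^8 .$$
As $n\to\infty$, we have $q\to e^{-b}<\frac12$. The graph $G$ has three parts.

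1. Take a triangle with data $1$. Attach to it a path of $k$ edges with data $\gamma,\gamma^{-1},\dots,\gamma,\gamma^{-1}$, listed starting from the triangle. All these edges have weight $M^4$. Let $y$ be the variable at the far end of the path. The positive exact fit of this part has $y=q$.
2. For each vertex $u$ of $H$, add variables $a_u$ and $a_u'$. Join each to $y$ with weight $M$, and join them to each other with weight $wM$.
3. For each edge $uv$ of $H$, add the edges $a_ua_v$ and $a_u'a_v'$ with weight $1$.

All data in parts 2 and 3 equal $1$. The graph is connected and non-bipartite, and $\varepsilon=\ln\gamma\le(\ln2+\delta)/W$. We have
$$2L=M^4U+M\sum_uS(y,a_u,a_u')+J,$$
where $U$ and $J$ are the sums of squared residuals in parts 1 and 3, and
$$S(y,a,a')=(ya-1)^2+(ya'-1)^2+w(aa'-1)^2 .$$

**Two states per vertex.** Put $\pi=1+q^2/w$ and $S_0=1-2q^2-q^4/w$. Completing squares gives
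$$S(q,a,a')=S_0+\big(q(a+a')-1\big)^2+w(aa'-\pi)^2. \tag{14}$$
By the choice of $w$, the discriminant $q^{-2}-4\pi$ exceeds a positive constant for large $n$. So the roots $\alpha_\pm$ of $\alpha^2-\alpha/q+\pi$ are positive, bounded, and separated by a constant. The minimizers of (14) are the two *states* $(\alpha_+,\alpha_-)$ and $(\alpha_-,\alpha_+)$.

An edge of $H$ whose ends have equal states contributes $J_0=(\alpha_+^2-1)^2+(\alpha_-^2-1)^2$ to $J$. An edge whose ends have opposite states contributes $2(\pi-1)^2=J_0-d$, where
$$d=(\alpha_+-\alpha_-)^2\big((\alpha_++\alpha_-)^2-2\big)=(q^{-2}-4\pi)(q^{-2}-2)=\Omega(1).$$
The numbers $S_0$, $J_0$ and $d$ are rational and computable in polynomial time. Fitting part 1 exactly and choosing states according to a maximum cut gives
$$2\min L\le V:=MnS_0+mJ_0-d\cdot\operatorname{maxcut}(H).$$

**The matching lower bound.** By Lemma 4, $L$ has a global minimizer $x\in[\frac13,3]^W$. At this point $M^4U\le V=O(Mn)$.

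As in the proof of (2), $\ln(y/q)$ is a combination of the $k+3$ numbers $\ln\tau_e$ from part 1, with coefficients of absolute value at most $1$. Therefore
$$|y-q|=O(\sqrt{nU})=O(nM^{-3/2}).$$
Replacing $y$ by $q$ thus changes $M\sum_uS$ by $O(n^2M^{-1/2})=O(n^{-2})$. It follows that
$$V\ge2L(x)\ge MnS_0+M\sum_u\big(S(q,a_u,a_u')-S_0\big)+J-O(n^{-2}).$$

Each term of the sum is nonnegative, so each is $O(n^2/M)=O(n^{-6})$. By (14), the sum and product of $a_u$ and $a_u'$ are within $O(n^{-3})$ of $1/q$ and $\pi$. Since the roots are separated, $(a_u,a_u')$ is within $O(n^{-3})$ of a state.

Rounding every pair to its state changes $J$ by $O(mn^{-3})=O(1/n)$. The rounded value is at least $mJ_0-d\cdot\operatorname{maxcut}(H)$. Hence
$$V-O(1/n)\le2\min L\le V .$$

Finally, divide all data by $16$. This divides $s$ and the minimizer by $4$, divides $\min L$ by $256$, and leaves $\varepsilon$ unchanged. An approximation of the new minimum within $1/W$ determines $V$ within $O(1/n)$. Since $d=\Omega(1)$, it determines $\operatorname{maxcut}(H)$. The rescaled minimizer lies in $[0,1]^W$, so the result also holds for minimization over $[-1,1]^W$. ∎
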